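\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TC}{\texttt{Track-Correct}}

\title{The Price of Smooth Forecasts for Piecewise Polynomial Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of bounded $k^{th}$ order Total Variation can be forecast from noisy observations with dynamic regret $\tilde O(n^{\frac1{2k+3}})$, which is also the offline rate \citep{bw20}. An offline estimate can be made to obey the same variation bound as the trend at no cost. We ask whether the \emph{path of forecasts} can be made to obey it too. The answer is yes for $k=0$, but for $k\ge1$ the minimax regret rises to $\tilde\Theta(n^{\frac{2k+1}{2k+3}})$, an exponent that \emph{increases} with smoothness. We determine the whole trade-off: if the forecasts may have $1+\eps$ times the variation allowed to the trend, $0\le\eps\le1$, the minimax regret is $\tilde\Theta(\min\{\eps^{-2k}n^{\frac1{2k+3}},\,n^{\frac{2k+1}{2k+3}}\})$. An $O(n\log n)$ time policy attains it without knowing the radius, and with high probability its forecasts are at all times at most $1+\eps$ times as rough as the trend itself. We also find the rates for Holder, Sobolev and convexity constraints. The Sobolev rate is polynomially worse than the others, although all of them agree when forecasts are unrestricted.
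\end{abstract}

\section{Introduction}

Trend filtering \citep{tib14} returns an estimate that is accurate and is itself a trend: its differences of order $k+1$ are small. \citet{bw20} showed that its accuracy can be matched online, up to logarithmic factors. Their forecaster refits a polynomial in every round and occasionally restarts, and their guarantee does not limit the roughness of the resulting forecasts. Roughness matters whenever something has to follow the forecasts. If they steer a vehicle, their first order Total Variation is the total change of velocity, that is, the fuel burnt. This paper studies how well one can forecast a trend when the forecasts must form a trend of the same kind.

We write $m=k+1$. Sequences $x\in\R^n$ are extended by zero to times $t\le0$. The shift is $(Sx)_t=x_{t-1}$, and $\nabla=I-S$. The usual difference operator $D^{m}x$ lists the values $(\nabla^mx)_t$ for $m<t\le n$. A dyadic number is one of $1,2,4,\ldots$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on $k$. Let
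\[
\TV^k(C_n)=\{x\in\R^n: n^k\|D^{k+1}x\|_1\le C_n\}.
\]
A subscript $0$, as in $\TV_0^k(C_n)$, restricts a class to sequences whose first $k+1$ entries vanish. The protocol is given in Figure~\ref{fig:proto}. Step 3 is the requirement that we add to the game of \citet{bw20}.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{13cm}
\begin{enumerate}
\item The agent announces a possibly randomized strategy. The adversary then picks $\theta\in\TV_0^k(C_n)$.
\item In round $t=1,\ldots,n$ the agent forecasts $\hat y_t$ and then sees $y_t=\theta_t+\xi_t$.
\item The path $\hat y=(\hat y_1,\ldots,\hat y_n)$ must belong to $\TV^k((1+\eps)C_n)$.
\item The loss is $\|\hat y-\theta\|_2^2$. Its expectation is the dynamic regret.
\end{enumerate}
\end{minipage}}
\caption{Forecasting with surplus $\eps\ge0$.}\label{fig:proto}
\end{figure}

Let $R_n^*(\eps)$ be the minimax dynamic regret of this game under $N(0,\sigma^2)$ noise. We call a strategy \emph{path-proper} if it obeys the same smoothness constraint as the trend, which here means $\eps=0$.

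\noindent\textbf{Why the constraint is free offline.}
The class is closed and convex, so projecting an estimate onto it can only reduce the loss. But projection changes early entries in the light of later ones, which a forecaster cannot do.

\noindent\textbf{Why it is costly online.}
Take $k=1$ and think of $\theta$ as the position of an accelerating target. When the target stops accelerating, noise hides this for a while. A pursuer who was keeping up will overshoot the target's velocity. It must then either drift ahead or brake, and braking uses fuel that the target never spent. A pursuer who stays below the target's velocity to be safe falls further and further behind.

\section{Summary of results}

Our rates are expressed through
\[
M=(nC_n^2/\sigma^2)^{\frac1{2k+3}}.
\]
The offline minimax risk is of order $\sigma^2M$ \citep{dj98,mvdg97}.

\noindent\textbf{Assumptions.}
\begin{enumerate}
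\item[(A1)] The horizon $n$, the noise level $\sigma$ and the fixed order $k\ge1$ are known.
\item[(A2)] The $\xi_t$ are independent, centered and $\sigma^2$-subgaussian. In lower bounds they are $N(0,\sigma^2)$.
\item[(A3)] $C_n\le\sigma n^k$, and $M$ exceeds a sufficiently large constant that depends only on $k$.
\item[(A4)] $\theta_1=\cdots=\theta_{k+1}=0$.
\end{enumerate}
For fixed $C_n$ and $\sigma$, (A3) holds for all large $n$. Assumption (A4) is the normalization of Table 1 in \citet{bw20}. It says that the initial polynomial is known, and it implies $\|\theta\|_\infty\le C_n$. Without it the regret is linear for every constant budget (Proposition~\ref{prop:start}).

\noindent\textbf{Our contributions.}
\begin{itemize}
\item We prove that $R_n^*(\eps)$ is $\sigma^2M\min\{M,1/\eps\}^{2k}$ for all $\eps\in[0,1]$, up to a factor of order $\log n$. For piecewise linear trends and constant $C_n$, being path-proper raises the rate from $n^{1/5}$ to $n^{3/5}$. For piecewise cubic trends it raises $n^{1/9}$ to $n^{7/9}$.
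\item We give a policy, \TC{}, that attains this rate without knowing $C_n$. With high probability it satisfies $\|D^{k+1}\hat y_{1:t}\|_1\le(1+\eps)\|D^{k+1}\theta_{1:t}\|_1$ for every $t$.
\item We find the path-proper rates for Holder, Sobolev and shape constrained classes (Table~\ref{tab:rates}).
\end{itemize}

\noindent\textbf{Notes on key novelties.}
The lower bound cannot come from an offline problem. We obtain it by accounting for the variation that a forecaster wastes when the trend pauses at a random time. The policy has two parts. A tracker follows $\nabla^k\theta$ and never spends more variation than the trend. A corrector removes the accumulated lag by thresholding a causal multiresolution expansion of the residual. The two are linked by Lemma~\ref{lem:lag}, which bounds the tracker's error in exactly the $\ell_p$ norm that governs the corrector's spending.

\section{Related Work}

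\begin{table}[t]
\centering
\caption{\emph{Minimax rates up to logarithmic factors, for fixed $C,\sigma$ and $k\ge1$, under (A4).}}\label{tab:rates}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Class} & \textbf{Offline, or unrestricted forecasts} & \textbf{Path-proper (this paper)}\\\hline
$n^k\|D^{k+1}\theta\|_1\le C$ & $n^{1/(2k+3)}$ & $n^{(2k+1)/(2k+3)}$\\\hline
$n^k\|D^{k+1}\theta\|_2\le C/\sqrt n$ & $n^{1/(2k+3)}$ & $n^{(k+1)/(k+2)}$\\\hline
$n^k\|D^{k+1}\theta\|_\infty\le C/n$ & $n^{1/(2k+3)}$ & $n^{(2k+1)/(2k+3)}$\\\hline
$\TV^k(C)$ and $D^{k+1}\theta\ge0$ & $n^{1/(2k+3)}$ & $n^{(2k+1)/(2k+3)}$\\\hline
\end{tabular}
\end{table}

\textbf{Forecasting sequences of bounded variation.}
The closest works are \citet{bw19} for $k=0$ and \citet{bw20} for general $k$. From them we take restarts and the use of uniform shrinkage. \citet{cg22} obtain spatially adaptive bounds in near-linear time. Adversarial data and more general losses are treated by \citet{bw23} for $k=1$, by \citet{lgw25} over Besov spaces, and by \citet{wzz26} for differences of every order. These results restrict the variation of the comparator and leave that of the learner free. In this literature ``proper'' means that each single decision lies in the feasible domain, and it does not change the dependence on $n$ beyond logarithmic factors \citep{bw22,wzz26}.

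\textbf{Estimates as smooth as the truth.}
Offline, \citet{don95} proved that wavelet soft thresholding is with high probability at least as smooth as the signal, up to constants, in a range of norms. \citet{dkm09} select the smoothest function in a multiscale confidence region. Theorem~\ref{thm:main} is a causal counterpart of these guarantees.

\textbf{Tracking with movement costs.}
Following a random target with limited fuel or energy is a classical subject \citep{bsw80,kl17}, and the conflict between accuracy, timeliness and smoothness is well known in linear filter design \citep{wm19,wil26}. Those works model the signal as a stochastic process, whereas we seek minimax rates over a smoothness class. Smoothed online optimization charges the learner for its first differences \citep{lin13,and13}. We are not aware of an earlier minimax analysis of the game in Figure~\ref{fig:proto}.

\textbf{Tools.}
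Moving only as far as one is forced to is the lazy rule familiar from \citet{lin13}. Testing confidence intervals over windows of many lengths follows \citet{gn97}. The corrector combines translation invariant thresholding \citep{cd95} with iterated twicing \citep{tuk77}.

\section{Main results}
Complete proofs are in the appendix.

\subsection{Limitations of smooth forecasters}
The lower bound needs the budget to hold only in expectation.

\begin{theorem}\label{thm:lower}
Let $\eps\in[0,1]$. Suppose that a strategy satisfies $\E\,n^k\|D^{k+1}\hat y\|_1\le(1+\eps)C_n$ for every $\theta\in\TV_0^k(C_n)$. Then for some $\theta\in\TV_0^k(C_n)$ with $0\le D^{k+1}\theta\le4C_n/n^{k+1}$,
\[
\E\|\hat y-\theta\|_2^2\gtrsim\sigma^2M\min\{M,1/\eps\}^{2k}.
\]
\end{theorem}

The hard sequences lie in a Holder ball, so the obstruction is unrelated to spatial inhomogeneity. The next proposition explains (A4).

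\begin{proposition}\label{prop:start}
Fix $k\ge1$ and $B,C,\sigma>0$. A strategy whose path always lies in $\TV^k(C)$ has regret $\Omega(n)$ on one of the two constant sequences $\theta\equiv\pm B$.
\end{proposition}

\subsection{Policy}
The policy uses the following quantities.
\begin{itemize}
\item $\bar\sigma=\sigma\sqrt{2\log(4n^2/\delta)}$ and $\soft(x,\lambda)=\mathrm{sign}(x)(|x|-\lambda)_+$.
\item $A_\ell=\ell^{-1}(I+S+\cdots+S^{\ell-1})$ is the moving average of length $\ell$.
\item $U_\ell=A_\ell^m\nabla^k$ estimates the $k^{th}$ difference from the last $m\ell$ observations. Its confidence radius is $r(\ell)=2^k\bar\sigma\ell^{-k-1/2}$.
\item $G_T=S^TA_T^{m+1}$ and $Q_T=S^T\big(\frac{I+S^T}2\big)^{m+1}$, where $S^T$ is the $T^{th}$ power of $S$. The band-pass filter at scale $T$ is
\[
F_T=S^TA_T(I-Q_T)\sum_{i=0}^{k-1}(I-G_{2T})^i(I-G_T)^{k-1-i}.
\]
\item $\tau=\beta\bar\sigma\eps^{-k-1/2}$, where $\beta$ is a constant. For $\eps=0$ we take $\tau=\infty$.
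\end{itemize}

\begin{center}
\fbox{\begin{minipage}{13.5cm}
\TC{}: inputs $k$, $n$, $\sigma$, surplus $\eps\in[0,1]$, confidence $\delta\in(0,1]$, constant $\beta$
\begin{enumerate}
\item Set $u=0$ and $t_h=0$.
\item For $t=1$ to $n$:
\begin{enumerate}
\item Tracker: set $\hat v_t=u$ and define $g_t$ by $(\nabla^kg)_t=\hat v_t$.
\item Corrector: for each dyadic $T<n$, set $\hat x^{(T)}_t=\soft\big((F_T(y-g))_t,\ \tau/\sqrt T\big)$.
\item Forecast $\hat y_t=g_t+\sum_T(A_T^m\hat x^{(T)})_t$, and observe $y_t$.
\item Restart rule: if $|(U_\ell y)_t-u|>2r(\ell)$ for some dyadic $\ell\le(t-t_h)/m$, take the smallest such $\ell$ and set
\[
u\leftarrow u+\soft\big((U_\ell y)_t-u,\ r(\ell)\big),\qquad t_h\leftarrow t.
\]
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}

Since $F_T$ contains the factor $S^T$, step 2(b) uses only past observations. Step 2(d) moves $u$ to the near end of a confidence interval, so the tracker never goes beyond a level that $\nabla^k\theta$ has reached. Restarting ensures that these levels are reached in the right order. The corrector's threshold exceeds the noise level by a factor of order $\eps^{-k-1/2}$. As a result, a lag built up over $\ell$ rounds is repaid over about $\ell/\eps$ rounds, which needs only an $\eps$ fraction of the variation.

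\subsection{Performance Guarantees}

\begin{theorem}\label{thm:main}
Let $\beta$ be a sufficiently large constant depending only on $k$. Let $\theta$ satisfy (A4), and suppose that $C:=n^k\|D^{k+1}\theta\|_1\le\sigma n^k$. Put $\bar M=(nC^2/\bar\sigma^2)^{1/(2k+3)}$. With probability at least $1-\delta$, \TC{} satisfies both
\begin{align}
\|D^{k+1}\hat y_{1:t}\|_1\le\sum_{s\le t}|(\nabla^{k+1}\hat y)_s|&\le(1+\eps)\|D^{k+1}\theta_{1:t}\|_1\quad\text{for all }t\le n,\label{eq:fuel}\\
\|\hat y-\theta\|_2^2&\lesssim\bar\sigma^2\bar M\min\{\bar M,1/\eps\}^{2k}.\label{eq:loss}
\end{align}
\end{theorem}

\begin{proof}[Proof Sketch]
Let $w=\nabla^k(\theta-g)$ and $q=2/(2k+1)$. There are three steps.
\begin{enumerate}
\item Each move of the tracker is matched with a value of $\nabla^k\theta$ beyond it. Hence $g$ is no rougher than $\theta$.
\item A large value of $w$ cannot persist unless variation is being spent at that level. Summing over levels gives $\sum_s|w_s|^{1+q}\lesssim\bar\sigma^q\|D^{k+1}\theta\|_1$.
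\item The corrector spends at most a constant times $\tau^{-q}\sum_s|w_s|^{1+q}$, which gives \eqref{eq:fuel}. Its error is dominated by the scale $T\asymp\min\{n,n/(\eps\bar M)\}$, which gives \eqref{eq:loss}.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:minimax}
For all $\eps\in[0,1]$,
\[
\sigma^2M\min\{M,1/\eps\}^{2k}\ \lesssim\ R_n^*(\eps)\ \lesssim\ \sigma^2M\min\{M,1/\eps\}^{2k}\log n.
\]
\end{corollary}

\begin{remark}[How much surplus is needed]
Any constant surplus restores the offline rate up to a logarithm. A surplus below $1/M$ does not improve the path-proper rate.
\end{remark}

\begin{remark}[The case $k=0$]
Lemmas~\ref{lem:lazy} and~\ref{lem:lag} also hold for $k=0$. For $C\le\sigma$ they show that $g$ is no rougher than $\theta$ and that $\|\theta-g\|_3^3\lesssim\bar\sigma^2C$. By Holder's inequality, $\|\theta-g\|_2^2\lesssim n^{1/3}C^{2/3}\bar\sigma^{4/3}$, the usual rate. The separation therefore needs higher order variation.
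\end{remark}

\begin{proposition}\label{prop:time}
\TC{} can be run in $O(n\log n)$ arithmetic operations for fixed $k$.
\end{proposition}

\section{Extensions}

\subsection{Higher Order Sobolev and Holder Classes}
Fix $C$ and $\sigma$, and let
\[
\mathcal H=\{x:n^k\|D^{k+1}x\|_\infty\le C/n\},\qquad
\mathcal S=\{x:n^k\|D^{k+1}x\|_2\le C/\sqrt n\}.
\]
Then $\mathcal H\subseteq\mathcal S\subseteq\TV^k(C)$, and the three classes have the same rate for unrestricted forecasts \citep{bw20}.

\begin{theorem}\label{thm:holder}
If $\theta\in\mathcal H_0$ and $\hat y$ must lie in $\mathcal H$, the minimax regret is $\Omega(n^{\frac{2k+1}{2k+3}})$ and $O(n^{\frac{2k+1}{2k+3}}\log n)$.
\end{theorem}

\begin{theorem}\label{thm:sobolev}
If $\theta\in\mathcal S_0$ and $\hat y$ must lie in $\mathcal S$, the minimax regret is $\Omega(n^{\frac{k+1}{k+2}})$ and $O(n^{\frac{k+1}{k+2}}\log^2n)$. This also holds for $k=0$.
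\end{theorem}

Since $\frac{k+1}{k+2}>\frac{2k+1}{2k+3}$, the middle class is the hardest of the three. This is possible because shrinking the class restricts both players. An $\ell_1$ budget is wasted only by moving in the wrong direction, whereas an $\ell_2$ budget is wasted by every error in guessing $\nabla^{k+1}\theta$.

\subsection{Shape Constraints}
The same price appears with no budget at all if the forecasts must have the shape of the trend.

\begin{theorem}\label{thm:convex}
Let $\theta$ range over the sequences in $\TV_0^k(C_n)$ with $D^{k+1}\theta\ge0$, and require only that $D^{k+1}\hat y\ge0$. The minimax regret is at least of order $\sigma^2M^{2k+1}$ and at most of order $\sigma^2M^{2k+1}\log n$.
\end{theorem}

For $k=1$ and constant $C_n$, forecasting a convex sequence by a convex sequence thus has rate $n^{3/5}$ in place of $n^{1/5}$.

\section{Conclusion}
For $k\ge1$, a forecaster cannot have both the accuracy and the smoothness of an offline estimate. We found the exchange rate between the two, and a fast policy that attains it for unknown radius. Our upper and lower bounds differ by logarithmic factors, and we have not determined whether any of these are necessary.

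\newpage
\appendix

\section{Background}

A \emph{filter} is a polynomial $F$ in $S$, and $\|F\|_p$ is the $\ell_p$ norm of its coefficients. Filters are causal, so Young's inequalities $\|Fx\|_p\le\|F\|_1\|x\|_p$ and $\|Fx\|_p\le\|F\|_p\|x\|_1$ hold on every prefix $[1,t]$. We use four elementary facts.

\begin{enumerate}
\item[(F1)] $\nabla A_\ell=\ell^{-1}(I-S^\ell)$. Hence $U_\ell=\ell^{-k}(I-S^\ell)^kA_\ell$ has degree less than $m\ell$, with $\|U_\ell\|_\infty\le2^k\ell^{-m}$ and $\|U_\ell\|_2\le2^k\ell^{-k-1/2}$. By definition, $(U_\ell x)_t$ is a convex combination of the values $(\nabla^kx)_s$, $s\in(t-m\ell,t]$, with weights at most $1/\ell$.

\item[(F2)] Call $P=\sum_ip_iS^i$ an \emph{average} if $p$ is a probability vector, and call $\sum_iip_i$ its \emph{delay}. Then $I-P=\nabla\sum_i(\sum_{j>i}p_j)S^i$, and the $\ell_1$ norm of the last filter is the delay. Delays add under products.

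\item[(F3)] $x_t=\sum_{i=0}^{t-1}\binom{i+k}k(\nabla^mx)_{t-i}$. Hence $|x_t|\le t^k\|\nabla^mx\|_1$. If $\nabla^mx$ is zero up to time $b$ and equals $a\ge0$ on $(b,b+i]$, then $x_{b+i}=a\binom{i+k}m\in[ai^m/m!,\,ai^m]$, and so $\|x_{1:b+i}\|_2\le ai^{m+1/2}$.

\item[(F4)] If $\|x-x'\|_2\le\sigma$, the laws $N(x,\sigma^2I)$ and $N(x',\sigma^2I)$ are within total variation distance $1/2$, by Pinsker's inequality. If they are equally likely and a real parameter differs by $\Delta$ between them, every estimate of it has mean squared error at least $\Delta^2/16$.
\end{enumerate}

The next lemma converts errors in the $k^{th}$ difference into errors in the sequence.

\begin{lemma}\label{lem:avg}
Let $T\ge m$ be an integer and $c_1=2^k(2m)^m$. There are probability weights $\pi_1,\ldots,\pi_T\le2m/T$ such that, for all $e\in\R^n$ and $0\le b\le n-T$,
\[
\Big|\sum_{j=1}^T\pi_j(\nabla^ke)_{b+j}\Big|\le c_1T^{-m}\sum_{j=1}^T|e_{b+j}|.
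\]
\end{lemma}
\begin{proof}
Apply (F1) to $(U_\ell e)_{b+T}$ with $\ell=\lfloor T/m\rfloor\ge T/(2m)$.
\end{proof}

\section{Analysis}

Throughout, $v=\nabla^k\theta$ and $V_t=\sum_{s\le t}|v_s-v_{s-1}|$. By (A4), $V_t=\|D^m\theta_{1:t}\|_1$.

\subsection{A causal multiresolution expansion}

\begin{lemma}\label{lem:filters}
Let $\kappa=k(k+4)^k$. On $\R^n$,
\begin{equation}\label{eq:resolution}
I=\nabla^k+\sum_{T<n\ \mathrm{dyadic}}A_T^mF_T.
\end{equation}
Moreover $\|F_T\|_2\le\kappa T^{-1/2}$, and $F_T=H_T\nabla^k$ for a filter with $\|H_T\|_1\le\kappa T^k$ and $\|H_T\|_2\le\kappa T^{k-1/2}$.
\end{lemma}
\begin{proof}
Since $A_{2T}=A_T(I+S^T)/2$, we have $G_{2T}=G_TQ_T$. Therefore
\[
A_T^mF_T=(G_T-G_{2T})\sum_{i=0}^{k-1}(I-G_{2T})^i(I-G_T)^{k-1-i}=(I-G_{2T})^k-(I-G_T)^k.
\]
The sum over $T$ telescopes. As $G_1=S$, and $G_T=0$ on $\R^n$ for $T\ge n$, we get \eqref{eq:resolution}.

The filter $F_T$ is a sum of $k$ terms. Each is $S^TA_T$ times $k$ factors $I-P$, where $P\in\{Q_T,G_T,G_{2T}\}$ is an average with delay at most $(k+4)T$. The bounds follow from $\|A_T\|_1=1$, $\|A_T\|_2=T^{-1/2}$, $\|I-P\|_1\le2$ and (F2).
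\end{proof}

Let $\mathcal E$ be the event that, for all $t\le n$ and all dyadic $\ell,T\le n$,
\[
|(U_\ell\xi)_t|\le r(\ell)\qquad\text{and}\qquad|(F_T\xi)_t|\le\kappa\bar\sigma/\sqrt T.
\]
These are at most $2n^2$ conditions on fixed linear forms in $\xi$. By (F1) and Lemma~\ref{lem:filters}, each fails with probability at most $2e^{-\bar\sigma^2/(2\sigma^2)}=\delta/(2n^2)$. So $\Prob(\mathcal E)\ge1-\delta$. The rest of the proof of Theorem~\ref{thm:main} is deterministic on $\mathcal E$.

\subsection{The tracker}

We say that there is a \emph{move} at time $t$ if step 2(d) fires, and that $\ell$ is \emph{eligible} at time $t$ if $m\ell\le t-t_h$. A move made with window $\ell$ changes $u$ by more than $r(\ell)$. This subsection uses only the conditions on $U_\ell\xi$ in $\mathcal E$, and is valid for all $k\ge0$.

\begin{lemma}[variation control]\label{lem:lazy}
On $\mathcal E$, $\sum_{s\le t}|\hat v_s-\hat v_{s-1}|\le V_t$ for all $t$. If $v$ is nondecreasing, so is $\hat v$.
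\end{lemma}
\begin{proof}
Let $t_1<\cdots<t_N$ be the moves before time $t$. Let $u_i$ be the level after move $i$, and $\eta_i=\mathrm{sign}(u_i-u_{i-1})$. Put $t_0=s_0=0$, $u_0=0$ and $\eta_{N+1}=0$. If move $i$ uses window $\ell$, then $u_i=(U_\ell y)_{t_i}-\eta_ir(\ell)$, so $\eta_i((U_\ell\theta)_{t_i}-u_i)\ge0$. By (F1) and eligibility, there is $s_i\in(t_{i-1},t_i]$ with $\eta_i(v_{s_i}-u_i)\ge0$. The number $\eta_i-\eta_{i+1}$ is a nonnegative multiple of $\eta_i$, and the $s_i$ increase. Thus
\[
\sum_{i=1}^N|u_i-u_{i-1}|=\sum_{i=1}^N(\eta_i-\eta_{i+1})u_i\le\sum_{i=1}^N(\eta_i-\eta_{i+1})v_{s_i}=\sum_{i=1}^N\eta_i(v_{s_i}-v_{s_{i-1}})\le V_t.
\]
If move $i$ is the first downward move, then $v_{s_i}\le u_i<u_{i-1}\le v_{s_{i-1}}$. This is impossible for nondecreasing $v$.
\end{proof}

\begin{lemma}[lag control]\label{lem:lag}
Let $w=v-\hat v$ and $q=2/(2k+1)$, and assume $V_n\le\sigma$. There is a constant $c_0$ depending only on $k$ such that, on $\mathcal E$ and for all $t$,
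\[
\sum_{s\le t}|w_s|^{1+q}\le c_0\bar\sigma^qV_t.
\]
\end{lemma}
\begin{proof}
Put $w_j'=v_j-\hat v_{j+1}$. Consider the polygonal path on the real line through $w_1=0,w_1',w_2,w_2',\ldots,w_t$. Call its part from $w_j$ to $w_{j+1}$ \emph{leg} $j$. By Lemma~\ref{lem:lazy}, the path has length at most $2V_t$.

\emph{Claim.} Let $\ell$ be dyadic and $|w_s|>4r(\ell)$. Then some leg $j\ge1$ with $s-2m\ell\le j<s$ contains a point at distance more than $r(\ell)/2$ from $w_s$.

Write $j_0=s-2m\ell$. If $j_0\le1$, the point $w_1=0$ will do. Otherwise suppose that the claim fails. A move at a time $j\in[j_0,s)$ has size $|w_j-w_j'|\le r(\ell)$. Hence
\begin{equation}\label{eq:long}
\text{every move in $[j_0,s)$ uses a window longer than $\ell$.}
\end{equation}
Let $j_1=j_0+m\ell$, let $j_2$ be the time of the last move before $j_1$ (zero if there is none), and put $j=\max\{j_1,j_2+m\ell\}<s$. There is no move in $[j_1,j)$, because at the first such move only windows shorter than $\ell$ would be eligible. So $\ell$ is eligible at time $j$, and $\hat v$ equals the current level $u$ on $(j-m\ell,j]\subset[j_0,s)$. By (F1), $(U_\ell\theta)_j-u$ is a convex combination of values of $w$ on this interval. Therefore
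\[
|(U_\ell y)_j-u|\ge|w_s|-r(\ell)/2-r(\ell)>2r(\ell).
\]
The policy then moves at time $j$ with a window of length at most $\ell$. This contradicts \eqref{eq:long} and proves the claim.

We have $|w_s|\le2V_n\le4r(1)$. So each $s\le t$ with $w_s\ne0$ satisfies $4r(\ell)<|w_s|\le4r(\ell/2)$ for exactly one dyadic $\ell\ge2$. Let $N_\ell$ be the number of such $s$. Let $\Lambda_\ell$ be the length that the path travels inside the band
\[
B_\ell=\{x:3.5\,r(\ell)\le|x|\le4.5\,r(\ell/2)\}.
\]
By the claim, for each $s$ counted by $N_\ell$ the preceding $2m\ell$ legs travel at least $r(\ell)/2$ inside $B_\ell$. A leg serves at most $2m\ell$ values of $s$, so $N_\ell\,r(\ell)\le4m\ell\Lambda_\ell$. Since $4.5\,r(2\ell)<3.5\,r(\ell)$, no point lies in more than two bands, and $\sum_\ell\Lambda_\ell\le4V_t$. Finally $\ell\,r(\ell)^q=(2^k\bar\sigma)^q$, so
\[
\sum_{s\le t}|w_s|^{1+q}\lesssim\sum_\ell N_\ell\,r(\ell)^{1+q}\lesssim\sum_\ell\ell\,r(\ell)^q\Lambda_\ell\lesssim\bar\sigma^qV_t.\qedhere
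\]
\end{proof}

\subsection{Bounding the variation and the regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\mathcal E$ and take $\beta\ge2\kappa$. Put
\[
z=\theta-g,\qquad x^{(T)}=F_Tz=H_Tw,\qquad\hat z=\sum_TA_T^m\hat x^{(T)},\qquad\tau_T=\tau/\sqrt T.
\]
The input to the threshold in step 2(b) is $x^{(T)}+F_T\xi$, and $|(F_T\xi)_s|\le\tau_T/2$. Hence, for every $s$,
\begin{equation}\label{eq:shrink}
|\hat x_s^{(T)}|\le|x_s^{(T)}|\,\mathbf 1\{|x_s^{(T)}|>\tau_T/2\},\qquad
|\hat x_s^{(T)}-x_s^{(T)}|\le\min\{|x_s^{(T)}|,\tfrac32\tau_T\}.
\end{equation}

\emph{Variation.} Since $\nabla^mg=\nabla\hat v$, Lemma~\ref{lem:lazy} reduces \eqref{eq:fuel} to the bound $\sum_{s\le t}|(\nabla^m\hat z)_s|\le\eps V_t$. For $\eps=0$ we have $\hat z=0$. For $\eps>0$, let $a_T=\tau_T/(4\kappa T^k)$ and $w_s^{(T)}=w_s\mathbf 1\{|w_s|>a_T\}$. Then $\|H_T(w-w^{(T)})\|_\infty\le\tau_T/4$, so \eqref{eq:shrink} gives $|\hat x_s^{(T)}|\le2|(H_Tw^{(T)})_s|$. By (F1), $\|\nabla^mA_T^m\|_1\le2^mT^{-m}$. Young's inequality now yields
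\[
\sum_{s\le t}|(\nabla^m\hat z)_s|\le2^{m+1}\kappa\sum_{s\le t}|w_s|\sum_{T:\,a_T<|w_s|}\frac1T.
\]
The condition $a_T<|w_s|$ means $1/T<(4\kappa|w_s|/\tau)^q$, and $T$ is dyadic. So the inner sum is at most $2(4\kappa|w_s|/\tau)^q$. By Lemma~\ref{lem:lag} and the identity $(\bar\sigma/\tau)^q=\beta^{-q}\eps$,
\[
\sum_{s\le t}|(\nabla^m\hat z)_s|\le2^{m+2}\kappa c_0(4\kappa/\beta)^q\,\eps V_t.
\]
This is at most $\eps V_t$ once $\beta$ is large enough.

\emph{Regret.} If $C=0$, then $w=0$ and $\hat y=\theta$. Otherwise let $L=n/\bar M=(n\bar\sigma/V_n)^{2/(2k+3)}\ge1$. Lemma~\ref{lem:lag} and Holder's inequality give
\begin{equation}\label{eq:w1}
\|w\|_1\lesssim n^{\frac q{1+q}}(\bar\sigma^qV_n)^{\frac1{1+q}}=V_nL=n\bar\sigma L^{-k-1/2}.
\end{equation}
Write $\rho_T=\|x^{(T)}-\hat x^{(T)}\|_2$. Applying \eqref{eq:resolution} to $z$ gives
\begin{equation}\label{eq:split}
\|\hat y-\theta\|_2=\|\hat z-z\|_2\le\|w\|_2+\sum_T\rho_T.
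\end{equation}
We bound the right side in two ways.

First, $\rho_T\le\|H_Tw\|_2\le\kappa T^{k-1/2}\|w\|_1$ and $\|w\|_2\le\|w\|_1$. Summing over dyadic $T<n$,
\[
\|\hat y-\theta\|_2^2\lesssim n^{2k-1}\|w\|_1^2\lesssim\bar\sigma^2\bar M^{2k+1}.
\]

Second, let $\eps>0$ and $T_0=L/\eps$. Then \eqref{eq:w1} reads $\|w\|_1\lesssim n\tau T_0^{-k-1/2}$. By \eqref{eq:shrink},
\[
\rho_T^2\lesssim\min\{n\tau_T^2,\ \tau_T\|H_Tw\|_1\}\lesssim\frac{n\tau^2}{T_0}\min\Big\{\frac{T_0}T,\ \Big(\frac T{T_0}\Big)^{k-1/2}\Big\}.
\]
As $k\ge1$, the terms decay geometrically on both sides of $T_0$. Hence $(\sum_T\rho_T)^2\lesssim n\tau^2/T_0=\beta^2\bar\sigma^2\bar M\eps^{-2k}$. Also $\|w\|_2^2\le2\sigma\|w\|_1\lesssim\bar\sigma^2nL^{-k-1/2}\le\bar\sigma^2\bar M$. Inserting these in \eqref{eq:split} completes the proof of \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, run the policy with $\delta=n^{-2k-1}$ and add a \emph{stopping rule}: if the next forecast would push $n^k\sum_s|(\nabla^m\hat y)_s|$ above $(1+\eps)C_n$, keep $\nabla^m\hat y=0$ from then on. The path is now always feasible, and on $\mathcal E$ the rule never acts. By (F3) the loss never exceeds $9nC_n^2$, so the complement of $\mathcal E$ contributes at most $9\sigma^2$ by (A3). Conclude from \eqref{eq:loss}, $\bar M\le M$ and $\bar\sigma^2\lesssim\sigma^2\log n$.
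\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
The policy uses $O(\log n)$ filters. Each is built from a bounded number of shifts and moving averages. With stored intermediate sequences and running sums, each is updated in constant time per round.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the regret is finite. Put $V=C_n/n^k$ and $L=\lfloor n/(2M)\rfloor$. By (A3), $n/M\ge M^{2/(2k+1)}$, so we may assume $L\ge m$ and $M\ge12$. Since $(V/n)^2(n/M)^{2k+3}=\sigma^2$,
\begin{equation}\label{eq:L}
(4V/n)L^{m+1/2}\le\sigma\qquad\text{and}\qquad V^2L^{2k+2}/n\asymp\sigma^2M.
\end{equation}

\emph{Large surplus.} Suppose that $\eps>1/(128m)$. Cut time into blocks of length $L$. On each complete block but the first, let $\nabla^m\theta$ be constant, equal to $0$ or $V/n$ according to independent fair coins. Let it be zero elsewhere. Fix one of the random blocks and condition on the earlier coins. By (F3), \eqref{eq:L} and (F4), the $i^{th}$ forecast in the block has mean squared error $\gtrsim(V/n)^2i^{2m}$. Summing over $i$ and over blocks gives regret $\gtrsim V^2L^{2k+2}/n\asymp\sigma^2M$, as required.

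From now on $\eps\le1/(128m)$.

\emph{Step 1: the prior.} Let
\[
T=\Big\lfloor\min\Big\{\frac n{24},\frac L{128m\eps}\Big\}\Big\rfloor\ge L,\qquad
N=\Big\lfloor\frac n{4T}\Big\rfloor-2\ge\frac n{8T},\qquad
a=\frac V{2NT}\le\frac{4V}n.
\]
Cycle $i$ is the interval $I_i=(4Ti,4T(i+1)]$, for $0\le i\le N+1$. Draw $J_1,\ldots,J_N$ independently: with probability $1/2$ set $J_i=2T$, and otherwise draw $J_i$ uniformly from $\{1,\ldots,2T\}$. In cycle $i\in\{1,\ldots,N\}$, let $\nabla^m\theta=a$, except on the \emph{pause} $(4Ti+J_i,\,4Ti+J_i+2T]$, where it is zero. Let $\nabla^m\theta=0$ outside these cycles. Then $v$ rises by exactly $2aT$ in each of them, and by $V$ in total. So $\theta$ has the stated properties.

Put $e=\hat y-\theta$, $\hat v=\nabla^k\hat y$ and $d=\hat v-v=\nabla^ke$. Define the backward motion and the scaled error in cycle $i$ by
\[
W_i=\sum_{t\in I_i}(\hat v_{t-1}-\hat v_t)_+,\qquad\Delta_i=c_1T^{-m}\sum_{t\in I_i}|e_t|.
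\]
By Lemma~\ref{lem:avg}, the $\pi$-average of $d$ over any $T$ consecutive times in $I_i$ is at most $\Delta_i$ in absolute value.

\emph{Step 2: every cycle is costly.} We show that
\begin{equation}\label{eq:cycle}
\E(W_i+\Delta_i)\ge\frac{aL}{64m}\qquad(1\le i\le N).
\end{equation}
Fix $i$, and write $b=4Ti$ and $Z=W_i+\Delta_i$. Let $\Prob_j$ and $\E_j$ denote conditioning on $J_i=j$, and let $z_j=\E_jZ$.

Under $\Prob_j$, the sequence $v$ is constant on $[b+j,b+j+2T]$. So $d_t\le d_s+W_i$ whenever $t<s$ both lie in this interval. Averaging over $s\in(b+j+T,b+j+2T]$ with the weights $\pi$ gives
\begin{equation}\label{eq:over}
d_t\le Z\quad\text{for all }t\in[b+j,b+j+T],\quad\Prob_j\text{-almost surely.}
\end{equation}

Now let $T<j\le2T$ and $t=b+j$. We compare $\Prob_{2T}$ with a pause that starts just after $t$, and with one that started $L$ rounds earlier.

The laws $\Prob_j$ and $\Prob_{2T}$ agree on the signal, data and forecasts up to time $t$. So \eqref{eq:over} gives
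\begin{equation}\label{eq:lead}
\E_{2T}(d_t)_+=\E_j(d_t)_+\le z_j.
\end{equation}

Let $v^*=2aT(i-1)+aj$ be the value of $v_t$ under $\Prob_{2T}$, and let $A=\{\hat v_t\le v^*-aL/2\}$. Under $\Prob_{j-L}$ we have $v_t=v^*-aL$. Since $L\le T$, \eqref{eq:over} and Markov's inequality give $\Prob_{j-L}(A)\ge1-2z_{j-L}/(aL)$. Given the earlier cycles, the signals under $\Prob_{j-L}$ and $\Prob_{2T}$ differ up to time $t$ by at most $aL^{m+1/2}\le\sigma$ in $\ell_2$, by (F3) and \eqref{eq:L}. By (F4), $\Prob_{2T}(A)\ge1/2-2z_{j-L}/(aL)$. Therefore
\begin{equation}\label{eq:trail}
\E_{2T}(-d_t)_+\ge aL/4-z_{j-L}.
\end{equation}

Together, \eqref{eq:lead} and \eqref{eq:trail} give $\E_{2T}d_{b+j}\le z_j+z_{j-L}-aL/4$. Average this over $T<j\le2T$ with weights $\pi_{j-T}$. The left side is then at least $-\E_{2T}\Delta_i\ge-z_{2T}$, so
\[
\frac{aL}4\le z_{2T}+\frac{4m}T\sum_{j=1}^{2T}z_j\le16m\Big(\frac{z_{2T}}2+\frac1{4T}\sum_{j=1}^{2T}z_j\Big)=16m\,\E Z.
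\]
This is \eqref{eq:cycle}.

\emph{Step 3: the budget limits backward motion.} We have $v=0$ on $I_0$ and $v=V$ on $I_{N+1}$. By Lemma~\ref{lem:avg}, there are $s\in(T,2T]$ and $s'\in I_{N+1}$ with $\hat v_s\le\Delta_0$ and $\hat v_{s'}\ge V-\Delta_{N+1}$. Using $|x|=x+2(-x)_+$,
\[
\|D^m\hat y\|_1\ge\sum_{s<t\le s'}|\hat v_t-\hat v_{t-1}|\ge V-\Delta_0-\Delta_{N+1}+2\sum_{i=1}^NW_i.
\]
The left side has expectation at most $(1+\eps)V$. So $\sum_{i=1}^N\E W_i\le\frac12\big(\eps V+\E\Delta_0+\E\Delta_{N+1}\big)$.

\emph{Step 4: conclusion.} Sum \eqref{eq:cycle} over $i$, and use Step 3, $Na=V/(2T)$ and $\eps\le L/(128mT)$:
\[
c_1T^{-m}\,\E\|e\|_1\ge\sum_{i=0}^{N+1}\E\Delta_i\ge\frac{VL}{128mT}-\frac{\eps V}2\ge\frac{VL}{256mT}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:L},
\[
\E\|e\|_2^2\ge\frac{(\E\|e\|_1)^2}n\gtrsim\frac{V^2L^2T^{2k}}n\asymp\sigma^2M\,(T/L)^{2k}.
\]
Finally $T/L\asymp\min\{M,1/\eps\}$, and some $\theta$ in the support of the prior has regret at least the average.
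\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:start}]
Let $p$ be the polynomial of degree at most $k$ through the first $m$ forecasts. It depends only on $y_{1:k}$ and the agent's randomness. By (F3), $|\hat y_t-p_t|\le C(t/n)^k\le B/2$ for $t\le cn$, where $c=\min\{1,(B/(2C))^{1/k}\}$. Let $A$ be the event that $p_t\le0$ for at least half of these $t$. The loss is at least $\lfloor cn\rfloor B^2/8$ on $A$ when $\theta\equiv B$, and on $A^c$ when $\theta\equiv-B$. The two laws of $y_{1:k}$ are Gaussian and do not depend on $n$, so $\Prob_B(A)+\Prob_{-B}(A^c)$ is bounded below by a positive constant.
\end{proof}

\section{Proofs for the extensions}

In the first two proofs $a=C/n^m$, the horizon $n$ is large, and constants may also depend on $C$ and $\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
\emph{Upper bound.} Let $\ell=\lceil n^{(2k+2)/(2k+3)}\rceil$ and $\tilde v=SU_\ell y$. Since $|v_t-v_{t-1}|\le a$, (F1) gives
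\[
\|\tilde v-v\|_\infty\le\rho:=am\ell+\|U_\ell\xi\|_\infty.
\]
Let $\hat v_0=0$, and let $\hat v_t$ be the point of $[\hat v_{t-1}-a,\hat v_{t-1}+a]$ nearest to $\tilde v_t$. Define $\hat y$ by $\nabla^k\hat y=\hat v$. Then $\hat y\in\mathcal H$. The interval contains $\hat v_{t-1}+v_t-v_{t-1}$, so $\hat v_t$ lies between this point and $\tilde v_t$. By induction, $\|\hat v-v\|_\infty\le\rho$, and hence $\|\hat y-\theta\|_\infty\le n^k\rho$. The regret is at most
\[
n^{2k+1}\E\rho^2\lesssim n^{2k+1}(a^2\ell^2+\ell^{-2k-1}\log n)\lesssim n^{\frac{2k+1}{2k+3}}\log n.
\]

\emph{Lower bound.} Take $L\asymp n^{(2k+2)/(2k+3)}$ as in \eqref{eq:L}, and let $t_1=m+L\le n/2$. Consider the two signals with $(\nabla^m\theta)_t=\pm a\mathbf 1\{t>m\}$, and write $\hat v=\nabla^k\hat y$. By (F3), \eqref{eq:L} and (F4),
\[
\Prob_+(\hat v_{t_1}\le0)+\Prob_-(\hat v_{t_1}>0)\ge1/2.
\]
Suppose that the first term is at least $1/4$; the other case is symmetric. On that event $v_{t_1}-\hat v_{t_1}\ge aL$. Afterwards $v$ rises by $a$ in each round and $\hat v$ by at most $a$, so $v_t-\hat v_t\ge aL$ for all $t\ge t_1$. Lemma~\ref{lem:avg} with $b=t_1$ and $T=n-t_1$ gives $\|\hat y-\theta\|_1\gtrsim aLn^m=CL$. The regret is therefore $\gtrsim L^2/n\asymp n^{(2k+1)/(2k+3)}$.
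\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
Let $k\ge0$ and $\mu=\nabla^m\theta$. Membership in $\mathcal S$ means $\|D^mx\|_2^2\le na^2$.

\emph{Upper bound.} Let $\ell=\lceil n^{1-1/(2m+2)}\rceil$ and $h=\ell/n$, so that $nh^{2m+2}\ge1$. Let $G=SA_\ell^{m+1}$ and $K=\nabla^mG$. By (F1), $\|K\|_1\le2^m\ell^{-m}$ and $\|K\|_2\le2^m\ell^{-m-1/2}$. Also $\|G\|_2\le\ell^{-1/2}$ and $\|G\mu\|_2^2\le na^2$. Subgaussian tail bounds show that, with probability at least $1-1/n$,
\begin{align*}
\|K\xi\|_2^2&\lesssim n\ell^{-2m-1}\log n\lesssim na^2h\log n,\\
|\langle G\mu,K\xi\rangle|&\lesssim\ell^{-m}\sqrt{na^2\log n}\lesssim na^2h\log n,\\
\|G\xi\|_2^2&\lesssim(n/\ell)\log n\le nh^2\log n.
\end{align*}
On this event $\|\nabla^mGy\|_2^2=\|G\mu+K\xi\|_2^2\le na^2(1+ch\log n)$ for a constant $c$. Forecast $\hat y=\gamma Gy$ with $\gamma=(1+ch\log n)^{-1/2}$. Add the stopping rule from the proof of Corollary~\ref{cor:minimax}, now for the budget $\|\nabla^m\hat y\|_2^2\le na^2$. On the event the rule does not act. Off the event the loss is at most $4nC^2$ by (F3), which contributes $O(1)$ to the regret.

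By (F2), $\|(I-G)\theta\|_2\lesssim\ell\|\nabla\theta\|_2\le\ell n^k\|\mu\|_2\le Ch\sqrt n$. So on the event
\[
\|\hat y-\theta\|_2\le(1-\gamma)\|\theta\|_2+\|(I-G)\theta\|_2+\|G\xi\|_2\lesssim h\sqrt n\log n.
\]
Since $nh^2\asymp n^{(k+1)/(k+2)}$, the upper bound follows.

\emph{Lower bound.} Assume that the regret is finite. Let
\[
N=\big\lceil(nC^2/\sigma^2)^{1/(2m+2)}\big\rceil,\qquad\ell=\lfloor n/(6N)\rfloor,\qquad T=N\ell\asymp n,\qquad b=\frac a{4\sqrt N}.
\]
Let $X_0=0,X_1,\ldots,X_N$ be a random walk with independent fair steps $\pm b$, stopped once $|X_j|\ge a/2$. It is a martingale bounded by $a$. Since $\E X_N^2\le Nb^2$, it is stopped with probability at most $1/4$. Define $\bar X_t=0$ for $t\le2T$, $\bar X_t=X_j$ on block $j$, which is $(2T+(j-1)\ell,\,2T+j\ell]$, and $\bar X_t=X_N$ for $t>3T$.

Fix a smooth function $\Phi:\R\to[0,1]$ that is supported in $[1,4]$ and equals $1$ on $[2,3]$. Fix a nonzero smooth function $\Psi$ supported in $[4,5]$. Put $\phi_t=\Phi(t/T)$ and $\psi_t=\Psi(t/T)$, and define $\theta$ by
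\[
\mu_t=\phi_t\bar X_t+Y\psi_t,
\]
where $Y\ge0$ is chosen so that $\|\mu\|_2^2=na^2$ exactly. The two terms have disjoint supports and $\|\psi\|_2^2\asymp n$, so such a $Y$ exists and $Y\lesssim a$. Then $\theta\in\mathcal S_0$.

Let $e=\hat y-\theta$ and $\nu=\nabla^m\hat y$. In the next two displays, norms and inner products of $m^{th}$ differences run over $m<t\le n$. The constraint $\|\nu\|_2^2\le\|\mu\|_2^2$ gives
\begin{equation}\label{eq:energy}
\E\|\nu-\mu\|_2^2\le-2\,\E\langle\mu,\nu-\mu\rangle.
\end{equation}
Let $\mathcal F_t$ be generated by the noise, the agent's randomness, and the steps of the blocks that have begun by time $t$. Then $\nu_t-\mu_t$ is $\mathcal F_t$-measurable, and $\bar X_t=\E[X_N\mid\mathcal F_t]$. Hence
\begin{equation}\label{eq:mart}
|\E\langle\mu,\nu-\mu\rangle|=|\E\langle X_N\phi+Y\psi,\nabla^me\rangle|\lesssim an^{-m}\,\E\|e\|_1.
\end{equation}
The inequality is summation by parts: $\phi$ and $\psi$ vanish near both ends of $[1,n]$, and their $m^{th}$ differences are $O(n^{-m})$.

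Now fix block $j$ and condition on earlier steps for which the walk has not stopped. By (F3), the two possible signals differ up to the end of the block by at most $2b\ell^{m+1/2}$ in $\ell_2$. This is at most $\sigma$, because $4b^2\ell^{2m+1}\le nC^2/N^{2m+2}\le\sigma^2$. The two values of $\mu_t$ in the block differ by $2b$. By (F4), $\E(\nu_t-\mu_t)^2\ge\frac34\cdot\frac{b^2}4$ for each $t\in(2T,3T]$. So the left side of \eqref{eq:energy} is $\gtrsim na^2/N$. With \eqref{eq:mart}, this gives $\E\|e\|_1\gtrsim n^{m+1}a/N=nC/N$. Thus $\E\|e\|_2^2\gtrsim n/N^2\asymp n^{(k+1)/(k+2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For the lower bound, use the prior in the proof of Theorem~\ref{thm:lower} with $\eps=0$. Its signals satisfy $D^m\theta\ge0$. The constraint $D^m\hat y\ge0$ forces $W_i=0$ for $1\le i\le N$. This replaces Step 3, which was the only use of the budget.

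For the upper bound, use the strategy in the proof of Corollary~\ref{cor:minimax} with $\eps=0$, and let the stopping rule also act at the first downward move. By Lemma~\ref{lem:lazy} there is no such move on $\mathcal E$, so the regret bound is unchanged.
\end{proof}

\end{document}
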